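# Convergence of ECM for Quantized Normal Variance-Mean Mixtures: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood inference from quantized data relies on iterative algorithms. For normal variance-mean mixtures (NVMMs), Gao, Yang and Zhao (2026) introduced an expectation conditional maximization (ECM) algorithm and stated a global linear convergence theorem for it. We show that this theorem is false, so it has no proof at full strength. One iteration can multiply the error by an arbitrarily large factor in a scalar Gaussian model, and convergence can be sublinear for a bounded mixing variable. We then give a short, elementary proof of a corrected theorem: from any initial point, the iterates converge linearly provided that they have a nondegenerate cluster point. The proof rests on three identities between the ECM step and the likelihood gradient. Finally, for Gaussian, $t$, and symmetric generalized hyperbolic models with at least three quantization levels, we show that the added hypothesis holds with probability tending to one.

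## 1. Introduction

A quantizer records only the interval into which each coordinate of a signal falls. Given thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_q=\infty$, the observation $y=\mathcal Q(x)$ of $x\in\mathbb R^d$ identifies one of $q^d$ cells, each a product of intervals $[\tau_{l-1},\tau_l)$. The ECM algorithm of Gao et al. (2026) fits an NVMM to such observations. Their main result, Theorem 4, asserts that from any initial point the iterates satisfy

$$
\|\theta^{(k)}-\theta^\star\|\le c^k\|\theta^{(0)}-\theta^\star\|\qquad\text{for all }k\ge0, \tag{1}
$$

where $\theta^\star$ is a stationary point and $c<1$ is the largest of three blockwise rates.

In this paper, we show that (1) can fail for every $c<1$, and we prove a replacement. The replacement is weaker than the original claim in three ways. It has a prefactor depending on the initial point, it assumes a cluster point satisfying a nondegeneracy condition, and it does not identify $c$ with a blockwise rate. Our counterexamples show that neither the prefactor nor the hypothesis can simply be deleted. The replacement still covers every dimension, every quantizer, every mixing law for which the E-step is always defined, and all three parameter blocks.

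Its complete proof occupies Appendices B and C. It needs no concavity, no formulas for truncated moments or Hessians, no Brascamp–Lieb inequality, and no external convergence theorem.

## 2. Problem Formulation

The latent signal is

$$
x=\mu+z\xi+(z\Sigma)^{1/2}\epsilon,
$$

where $\epsilon\sim\mathcal N(0,I)$ and $z>0$ is independent of $\epsilon$ and has a known law. The parameter $\theta=(\mu,\xi,\Sigma)$ ranges over the open set $\Theta$ on which $\Sigma\succ0$. Norms are Euclidean for vectors and Frobenius for matrices, and $\|a\|_A^2=a^\top Aa$.

Let $p_y(\theta)>0$ be the probability of cell $y$, and let $w_y$ be its relative frequency among $n$ observations. The normalized log-likelihood is

$$
\ell(\theta)=\sum_y w_y\log p_y(\theta).
$$

We assume $\mathsf E[z+z^{-1}]<\infty$. Since there are finitely many cells, this says exactly that the quantities $\mathsf E_\theta[z^{\pm1}\mid y]$ used by the algorithm are finite for every $y$.

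In the *symmetric model*, $\xi$ is fixed at zero and $\theta=(\mu,\Sigma)$. There we need only $\mathsf E[z^{-1}]<\infty$. The formulas below apply after deleting the equations for the $\xi$-block and all terms containing $\xi$, $b$ or $\zeta$.

## 3. Related Work

### 3.1. The Blockwise Argument

Gao et al. (2026) argue that the likelihood is concave in each block, deduce a contraction for each block with the others frozen, and take the largest rate. Two steps fail.

First, their Appendix B uses $\mathsf E[x-\mu-z\xi\mid z,y]=0$, which conditioning on $y$ destroys. For example, a standard normal variable conditioned to be positive has mean $\sqrt{2/\pi}$. Second, the componentwise rates of Meng & Rubin (1994) are asymptotic rates for coordinates of the joint iteration. They are not the rates obtained by freezing blocks.

### 3.2. Rates by Linearization

The local rate of EM goes back to Dempster et al. (1977). Meng (1994) extended it to the ECM algorithm of Meng & Rubin (1993). More recently, Douc & Le Corff (2023) proved geometric convergence for exactly optimized surrogates under a definiteness condition. Wang (2026) gives a two-stage result for bounded EM trajectories with a unique nondegenerate fixed point. Slow convergence at degenerate points is known in other models (Dwivedi et al., 2020), and Polyanskiy & Sellke (2025) obtain generic local linear convergence for Gaussian location mixtures.

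### 3.3. Rates by Gradient Inequalities

The closest precedent for our proof combines sufficient ascent with a gradient inequality (Polyak, 1963; Attouch & Bolte, 2009; Attouch et al., 2013). Lange et al. (2021) survey its use for surrogate-based algorithms. For exact EM in exponential families, Kunstner et al. (2021) measure the ascent by a Kullback–Leibler divergence.

The iteration argument in Appendix C is this standard one, written out in full. Our contributions are the counterexamples, the short verification for this algorithm, and Theorem 6.

## 4. The ECM Algorithm

### 4.1. E-step

At the current parameter $\theta$, write

$$
\langle g\rangle=\sum_y w_y\,\mathsf E_\theta[g(x,z)\mid y],\qquad \iota=\langle z^{-1}\rangle,\qquad \zeta=\langle z\rangle .
$$

Up to an additive constant, the surrogate is

$$
S(\theta';\theta)=-\tfrac12\log\det\Sigma'-\tfrac12\big\langle z^{-1}\|x-\mu'-z\xi'\|^2_{\Sigma'^{-1}}\big\rangle .
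$$

Jensen's inequality, applied to $p_y(\theta')/p_y(\theta)=\mathsf E_\theta[\,p(x\mid z;\theta')/p(x\mid z;\theta)\mid y\,]$, gives

$$
\ell(\theta')-\ell(\theta)\ge S(\theta';\theta)-S(\theta;\theta). \tag{2}
$$

### 4.2. CM-step

Maximizing over the three blocks in turn yields

$$
\mu^+=\frac{\langle x/z\rangle-\xi}{\iota},\qquad
\xi^+=\frac{\langle x\rangle-\mu^+}{\zeta},\qquad
\Sigma^+=\big\langle z^{-1}(x-\mu^+-z\xi^+)(x-\mu^+-z\xi^+)^\top\big\rangle . \tag{3}
$$

We have $\Sigma^+\succ0$, because $x$ has a density given $(z,y)$. The ECM sequence is $\theta^{(k+1)}=(\theta^{(k)})^+$.

**Remark 1.** *Equation (3) is update (15) of Gao et al. (2026), with the cross terms symmetrized and each block using the latest values of the others. The counterexample in Theorem 2(ii) does not depend on the order of the blocks, because its location and skewness never move.*

## 5. Convergence Analysis

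We begin with the two ways in which (1) fails.

**Theorem 2.** *Let $d=1$.*

*(i) Take the Gaussian model $z=1$, $\xi=0$, with thresholds $\pm1$ and one observation in each cell. There is exactly one stationary point $\theta^\star=(0,s^\star)$. It is the global maximizer and has a nonsingular Hessian. For $\theta^{(0)}=(T,s^\star)$ with $T>0$,*

$$
\|\theta^{(0)}-\theta^\star\|=T,\qquad \|\theta^{(1)}-\theta^\star\|>\frac{(T+1)^2}{6}-6 .
$$

*(ii) There are a mixing density with compact support in $(0,\infty)$, a quantizer, two observations and an initial point for which the three-block iteration (3) converges to a stationary point $\theta^\star$, but $\|\theta^{(k)}-\theta^\star\|\ge\gamma/(k+1)$ for some $\gamma>0$ and all $k$.*

For $T=10$ in (i), the error rises from $10$ to more than $14$. Letting $T\to\infty$ shows that no prefactor independent of the initial point repairs (1). By (ii), even a prefactor and a rate depending on the initial point do not suffice without a further hypothesis.

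The positive results rest on a single estimate.

**Proposition 3.** *The function $\ell$ is $C^2$. For every compact $K\subset\Theta$ there is $\beta\ge1$ such that, for all $\theta\in K$,*

$$
\beta^{-1}\|\nabla\ell(\theta)\|\le\|\theta^+-\theta\|\le\beta\|\nabla\ell(\theta)\|,
\qquad
\|\theta^+-\theta\|^2\le\beta\big(\ell(\theta^+)-\ell(\theta)\big). \tag{4}
$$

In particular, the likelihood never decreases, and the fixed points are exactly the stationary points. The corrected theorem follows.

**Theorem 4.** *Let $\theta^{(0)}\in\Theta$ be arbitrary, and suppose that the ECM sequence has a cluster point $\theta^\star\in\Theta$. Then $\theta^\star$ is stationary. Suppose further that $\nabla^2\ell(\theta^\star)$ is nonsingular or, more generally, that for some $\kappa$,*

$$
\ell(\theta^\star)-\ell(\theta)\le\kappa\|\nabla\ell(\theta)\|^2\qquad\text{for all $\theta$ near }\theta^\star. \tag{5}
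$$

*Then there are $C<\infty$ and $c\in(0,1)$ such that*

$$
\|\theta^{(k)}-\theta^\star\|\le Cc^k\|\theta^{(0)}-\theta^\star\|\qquad\text{for all }k\ge0. \tag{6}
$$

*If $\theta^{(0)}\ne\theta^\star$, one can take $C=1$, for some $c<1$, if and only if every later iterate is strictly closer to $\theta^\star$ than $\theta^{(0)}$ is.*

The point $\theta^\star$ need not be a maximizer, and under (5) it need not be an isolated stationary point. The next result shows that any locally uniform version of (1) already implies the Hessian condition.

**Proposition 5.** *If (6) holds with the same $\theta^\star$, $C$ and $c<1$ for all initial points near $\theta^\star$, then $\nabla^2\ell(\theta^\star)$ is nonsingular.*

For symmetric models, the hypotheses of Theorem 4 are typically automatic. The algorithm depends on the data only through $w$, so it is defined for every probability vector $w$.

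**Theorem 6.** *Consider the symmetric model in any dimension, with $q\ge3$.*

*(i) For Lebesgue-almost every $w$ in the probability simplex, the ECM sequence from every initial point satisfies (6) for some stationary point $\theta^\star$ and some $C<\infty$, $c<1$.*

*(ii) Assume $\mathsf E[e^{\varepsilon/z}]<\infty$ for some $\varepsilon>0$. Let the observations be i.i.d. from any law that gives every cell positive probability. For each fixed initial point, the conclusion of (i) holds with probability tending to one as $n\to\infty$.*

The moment condition in (ii) holds for the Gaussian and all $t$ distributions. It also holds for generalized hyperbolic distributions, whose mixing density is proportional to $z^{\lambda-1}e^{-(\chi/z+\psi z)/2}$, when $\chi>0$. The model need not be correctly specified.

## 6. Conclusion and Discussion

The unconditional bound (1) is false. Linear convergence from an arbitrary initial point does hold once the sequence has a nondegenerate cluster point, and this follows from comparing the step, the gradient and the likelihood gain. We have removed that hypothesis for typical data in symmetric models with at least three levels. We have not done so for skewed or one-bit models, and we do not claim that the limit is a global maximizer.

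## A. The Proof of Theorem 2

Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

### A.1. Growth of the Error

The map from $(\mu,\Sigma)$ to the cell probabilities $(p_1,p_2,p_3)$ is a diffeomorphism onto the open simplex. Indeed, it is inverted by solving

$$
(-1-\mu)/\sqrt\Sigma=\Phi^{-1}(p_1),\qquad (1-\mu)/\sqrt\Sigma=\Phi^{-1}(p_1+p_2).
$$

On the simplex, $\frac13\sum_j\log p_j$ has one stationary point, the nondegenerate maximum $p_j=1/3$. Hence $\theta^\star=(0,s^\star)$, where $\Phi(1/\sqrt{s^\star})=2/3$. Since $\Phi(1/\sqrt6)<\frac12+\frac1{\sqrt{12\pi}}<\frac23$, we have $s^\star<6$.

At $\theta^{(0)}=(T,s^\star)$, the conditional means in the outer cells satisfy $m_1<-1$ and $m_3>T$. Therefore

$$
\Sigma^+=\langle(x-\mu^+)^2\rangle\ge\frac{(m_1-\mu^+)^2+(m_3-\mu^+)^2}{3}\ge\frac{(m_3-m_1)^2}{6}>\frac{(T+1)^2}{6}.
$$

This proves (i). Running the skewness update as well changes nothing, because (3) gives $\xi^+=\xi$ when $z=1$. ∎

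### A.2. Sublinear Convergence

Use the thresholds $\pm1,\pm2$, with one observation in $[1,2)$ and one in $[-2,-1)$. We choose the mixing law so that the likelihood has a degenerate stationary point in the scale.

Put $h(u)=\Phi(2e^{-u})-\Phi(e^{-u})$. With $t=e^{-u}$, we have $h'(u)=t\phi(t)(1-2e^{-3t^2/2})$. This is positive for $u\le0$ and negative for $u\ge1$. Thus $f(u)=h(u)-h(u-1)$ is positive on $(-\infty,0]$, is negative at $2$, and tends to zero at $\pm\infty$.

For $D>2$, define

$$
R(u)=-f(u)/f(u-D),\qquad 0\le u\le D.
$$

Then $R(0)<0$, while $R(2)\to\infty$ and $R(D)\to0$ as $D\to\infty$. Fix $D$ so large that $\lambda=\max R$ is positive and is attained only in $(0,D)$. Let $u^\star$ be the smallest maximizer.

Let $z=e^{2v}$, where $v$ has density $(\mathbf 1_{[-1,0]}+\lambda\mathbf 1_{[-D-1,-D]})/(1+\lambda)$. At $\theta=(0,0,e^{2u})$, each observed cell has probability $P(u)=\mathsf E\,h(u+v)$. On $[0,D]$,

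$$
P'(u)=\frac{f(u)+\lambda f(u-D)}{1+\lambda}=\frac{f(u-D)\,(\lambda-R(u))}{1+\lambda}.
$$

By symmetry, $\langle x/z\rangle=\langle x\rangle=0$, so $\mu$ and $\xi$ remain zero. Differentiating the Gaussian density gives $P'/P=\langle x^2/z\rangle/\Sigma-1$. Hence (3) reduces to

$$
\Sigma^+=\Sigma+G(\Sigma),\qquad G(e^{2u})=e^{2u}P'(u)/P(u).
$$

The smooth function $G$ vanishes at $s^\star=e^{2u^\star}$, is nonnegative nearby, and is positive immediately to the left. Consequently there are $M,\eta>0$ with $M\eta\le\frac12$ such that

$$
0<G(s^\star-g)\le Mg^2\qquad\text{for }0<g\le\eta.
$$

Start at $(0,0,s^\star-\eta)$ and put $g_k=s^\star-\Sigma^{(k)}$. By induction,

$$
0<g_k(1-Mg_k)\le g_{k+1}<g_k .
$$

The limit $g_\infty$ satisfies $G(s^\star-g_\infty)=0$, so it is zero. The iterates therefore converge to $(0,0,s^\star)$, which is stationary by symmetry and $P'(u^\star)=0$. Finally, $1/g_{k+1}\le1/g_k+2M$, so $g_k\ge(\eta^{-1}+2Mk)^{-1}$. ∎

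## B. The Proof of Proposition 3

**Regularity.** Given $z$, the vector $x/\sqrt z$ is Gaussian with mean $\mu/\sqrt z+\sqrt z\,\xi$ and covariance $\Sigma$. The derivatives of a Gaussian density in its mean and covariance have $L^1$ norms that are independent of the mean and locally bounded in the covariance.

By the chain rule, the first two $\theta$-derivatives of $\mathsf P_\theta(y\mid z)$ are therefore $O(1+z^{-1}+z)$, locally uniformly in $\theta$. The term $z$ is absent in the symmetric model. By dominated convergence, $\ell$ is $C^2$, the positive functions $\iota,\zeta$ are continuous, and

$$
\nabla\ell(\theta)=\langle\nabla_\theta\log p(x\mid z;\theta)\rangle .
$$

**Three identities.** Put

$$
r=x-\mu-z\xi,\qquad W=\langle rr^\top/z\rangle,\qquad a=\mu^+-\mu,\qquad b=\xi^+-\xi .
$$

The first two updates in (3) say that $\langle r/z\rangle=\iota a$ and $\langle r\rangle=a+\zeta b$. Substituting these into the expansion of $\Sigma^+=\langle(r-a-zb)(r-a-zb)^\top/z\rangle$ gives

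$$
W=\Sigma^++\iota aa^\top+\zeta bb^\top. \tag{7}
$$

The three components of $\nabla\ell$ are $\Sigma^{-1}\langle r/z\rangle$, $\Sigma^{-1}\langle r\rangle$ and $\frac12\Sigma^{-1}(W-\Sigma)\Sigma^{-1}$. Hence

$$
\begin{aligned}
\Sigma\,\nabla_\mu\ell&=\iota a,\\
\Sigma\,\nabla_\xi\ell&=a+\zeta b,\\
2\Sigma\,(\nabla_\Sigma\ell)\,\Sigma&=(\Sigma^+-\Sigma)+\iota aa^\top+\zeta bb^\top .
\end{aligned}\tag{8}
$$

On $K$, the quantities $\Sigma^{\pm1}$, $\iota^{\pm1}$, $\zeta^{\pm1}$ and $\nabla\ell$ are bounded. Solving (8) from top to bottom shows that $a$, $b$ and $\Sigma^+-\Sigma$ are $O(\|\nabla\ell\|)$, and in particular bounded. Solving (8) for the gradient then gives $\|\nabla\ell\|=O(\|\theta^+-\theta\|)$. This proves the first part of (4).

**The gain.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma^{-1/2}\Sigma^+\Sigma^{-1/2}$. By (2) and (7),

$$
\begin{aligned}
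2\big(\ell(\theta^+)-\ell(\theta)\big)&\ge\operatorname{tr}(\Sigma^{-1}W)-d-\log\det(\Sigma^{-1}\Sigma^+)\\
&=\iota\|a\|^2_{\Sigma^{-1}}+\zeta\|b\|^2_{\Sigma^{-1}}+\sum_i(\lambda_i-1-\log\lambda_i).
\end{aligned}
$$

On $K$, all $\lambda_i$ are at most some $\Lambda\ge1$. Taylor's formula gives $\lambda_i-1-\log\lambda_i\ge(\lambda_i-1)^2/(2\Lambda^2)$. Since $\sum_i(\lambda_i-1)^2=\|\Sigma^{-1/2}(\Sigma^+-\Sigma)\Sigma^{-1/2}\|^2$, the second part of (4) follows. ∎

## C. The Proof of Theorem 4

The likelihood is nondecreasing along the sequence and $\theta^\star$ is a cluster point, so $\delta_k=\ell(\theta^\star)-\ell(\theta^{(k)})$ decreases to zero. Take a closed ball $K\subset\Theta$ of radius $\rho$ about $\theta^\star$. Whenever $\theta^{(k)}\in K$, (4) gives

$$
\|\nabla\ell(\theta^{(k)})\|^2\le\beta^3(\delta_k-\delta_{k+1}),\qquad
\|\theta^{(k+1)}-\theta^{(k)}\|\le\sqrt{\beta\delta_k}. \tag{9}
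$$

Passing to a subsequence that tends to $\theta^\star$ shows that $\nabla\ell(\theta^\star)=0$.

If the Hessian at $\theta^\star$ is nonsingular, Taylor's formula gives $\|\theta-\theta^\star\|=O(\|\nabla\ell(\theta)\|)$ and $|\ell(\theta)-\ell(\theta^\star)|=O(\|\theta-\theta^\star\|^2)$. These imply (5).

Shrink $K$ so that (5) holds on it, and take $\kappa>1$. By (5) and (9),

$$
\theta^{(k)}\in K\quad\Longrightarrow\quad\delta_{k+1}\le c^2\delta_k,\qquad c=\Big(1-\frac1{\kappa\beta^3}\Big)^{1/2}\in(0,1).
$$

Choose $m$ such that

$$
\|\theta^{(m)}-\theta^\star\|+\frac{\sqrt{\beta\delta_m}}{1-c}<\rho .
$$

If $\theta^{(m)},\dots,\theta^{(k)}\in K$, then $\|\theta^{(j+1)}-\theta^{(j)}\|\le\sqrt{\beta\delta_m}\,c^{j-m}$ for $m\le j\le k$. Summing these bounds gives $\theta^{(k+1)}\in K$. By induction they hold for all $j\ge m$. The sequence thus converges, necessarily to $\theta^\star$, and

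$$
\|\theta^{(k)}-\theta^\star\|\le\frac{\sqrt{\beta\delta_m}}{1-c}\,c^{k-m}\qquad(k\ge m).
$$

If $\theta^{(0)}=\theta^\star$, the sequence is constant by (4). Otherwise a large enough $C$ also covers the first $m$ terms, which proves (6).

For the last assertion, the numbers $(\|\theta^{(k)}-\theta^\star\|/\|\theta^{(0)}-\theta^\star\|)^{1/k}$, $k\ge1$, have upper limit at most $c<1$. Their supremum is therefore less than one exactly when each of them is. ∎

## D. The Proof of Proposition 5

Starting at $\theta^\star$ shows that it is fixed, hence stationary. Suppose that $\nabla^2\ell(\theta^\star)v=0$ for a unit vector $v$.

If $\theta=\theta^\star+tv+o(t)$ as $t\downarrow0$, then $\nabla\ell(\theta)=o(t)$, so (4) gives $\theta^+=\theta^\star+tv+o(t)$. Starting at $\theta^\star+tv$, we obtain $\theta^{(k)}=\theta^\star+tv+o(t)$ for each fixed $k$. Dividing (6) by $t$ and letting $t\downarrow0$ gives $1\le Cc^k$ for all $k$, a contradiction. ∎

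## E. The Proof of Theorem 6

Write $N=q^d$, and write $\ell_w$ for the log-likelihood with weights $w$.

### E.1. Existence of Cluster Points

The distribution function $F$ of $\sqrt z\,\epsilon_1$ has a continuous positive derivative, because $\mathsf E[z^{-1/2}]<\infty$. The quantities

$$
A_i=F\big((\tau_1-\mu_i)/\sqrt{\Sigma_{ii}}\big),\qquad B_i=F\big((\tau_2-\mu_i)/\sqrt{\Sigma_{ii}}\big)
$$

are sums of cell probabilities. As in Appendix A.1, $(\mu_i,\Sigma_{ii})\mapsto(A_i,B_i)$ is a diffeomorphism onto $\{0<A<B<1\}$.

We claim that $K_\eta=\{\theta\in\Theta:p_y(\theta)\ge\eta\text{ for all }y\}$ is compact for $\eta>0$. On $K_\eta$, each of $A_i$, $B_i-A_i$ and $1-B_i$ is at least $\eta$, so $\mu$ and $\Sigma$ are bounded. It remains to exclude a limit point with $\Sigma v=0$ for some $v\ne0$.

The corresponding limit law lies on the hyperplane $v^\top x=v^\top\mu$. By weak convergence, it gives each closed cell mass at least $\eta$, so this hyperplane meets every closed cell. Consider the cell that uses the top interval where $v_i>0$ and the bottom interval elsewhere, together with the opposite cell. Points $x,x'$ in their closures satisfy

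$$
v^\top(x-x')\ge(\tau_2-\tau_1)\|v\|_1>0.
$$

The hyperplane cannot meet both, and the claim follows.

Now suppose that $\min_yw_y\ge\gamma>0$, and put $L_0=\min_y\log p_y(\theta^{(0)})$. By monotonicity, for every $y$ and $k$,

$$
\gamma\log p_y(\theta^{(k)})\ge\ell_w(\theta^{(k)})\ge\ell_w(\theta^{(0)})\ge L_0 .
$$

All iterates therefore lie in $K_\eta$ with $\eta=e^{L_0/\gamma}$.

### E.2. Generic Nondegeneracy

The vectors $\nabla\log p_y(\theta)$ span the parameter space at every $\theta$. To see this, take a direction $(\dot\mu,\dot\Sigma)$ orthogonal to all of them. The derivatives of $A_i$ and $B_i$ in this direction vanish, so $\dot\mu_i=\dot\Sigma_{ii}=0$.

Plackett's identity states that the derivative of a bivariate normal distribution function with respect to the off-diagonal covariance equals its density (Plackett, 1954). Applying it given $z$ shows that $\mathsf P_\theta(x_i<\tau_1,x_j<\tau_1)$ has a strictly positive derivative in $\Sigma_{ij}$ for $i\ne j$. This probability is also a sum of cell probabilities, so $\dot\Sigma_{ij}=0$.

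We now use the usual parametric transversality argument. The $C^1$ map $(\theta,w)\mapsto\nabla\ell_w(\theta)$ on $\Theta\times(0,\infty)^N$ has a surjective derivative in $w$. Its zero set $Z$ is thus a $C^1$ manifold of dimension $N$.

If $(\theta,w)\in Z$ and $\nabla^2\ell_w(\theta)v=0$ with $v\ne0$, then $(v,0)$ is tangent to $Z$. Hence $w$ is a critical value of the projection $Z\to\mathbb R^N$. The critical values of a $C^1$ map between manifolds of equal dimension form a null set (Sard, 1942).

The set of positive $w$ admitting a degenerate stationary point is therefore null. It is invariant under scaling, so it is also null within the simplex. Appendix E.1 and Theorem 4 now give (i).

### E.3. Random Samples

Empirical frequencies are rational, so (ii) needs more than the null-set statement.

First, each $p_y$ is real analytic. For complex $(\mu,\Sigma)$ close enough to a real point $(\mu_0,\Sigma_0)\in\Theta$, there is $\alpha>0$ such that

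$$
\operatorname{Re}\big[(x-\mu)^\top\Sigma^{-1}(x-\mu)\big]\ge2\alpha\|x-\mu_0\|^2-2\varepsilon\qquad\text{for all }x\in\mathbb R^d.
$$

The holomorphic extension of $p(x\mid z;\theta)$ is then dominated by a multiple of $z^{-d/2}e^{-\alpha\|x-\mu_0\|^2/z}e^{\varepsilon/z}$. This is integrable over $x$ and the law of $z$, which proves analyticity.

Let $\pi$ be the vector of true cell probabilities, and fix $0<\gamma<\min_y\pi_y$. Take $K_\eta$ from Appendix E.1. Let $\mathcal B$ be the set of $w$ in the simplex with $\min_yw_y\ge\gamma$ for which

$$
\nabla\ell_w(\theta)=0\quad\text{and}\quad\det\nabla^2\ell_w(\theta)=0\qquad\text{for some }\theta\in K_\eta.
$$

By Theorem 4 and the law of large numbers, it suffices to show that the empirical vector $w^{(n)}$ satisfies $\mathsf P(w^{(n)}\in\mathcal B)\to0$. Since $\mathcal B$ is compact, this is immediate if $\pi\notin\mathcal B$.

For $\pi\in\mathcal B$, we use two published facts.

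- A projection of a compact semianalytic set is subanalytic, and a subanalytic set is null exactly when its dimension is smaller than the ambient dimension (Bierstone & Milman, 1988).
- The tangent cone of a subanalytic set at a point is subanalytic and has no larger dimension than the set (Kurdyka & Raby, 1989, Lemma 1.2).

By analyticity and Appendix E.2, $\mathcal B$ is subanalytic of dimension less than $N-1$. Its tangent cone at $\pi$ is

$$
\mathcal T=\bigcap_{m\ge1}\mathcal T_m,\qquad \mathcal T_m=\overline{\bigcup_{t\ge m}t(\mathcal B-\pi)},
$$

and is therefore null in the hyperplane $\{\sum_yu_y=0\}$.

By the central limit theorem, $\sqrt n\,(w^{(n)}-\pi)$ converges in law to a nondegenerate Gaussian measure $\nu$ on that hyperplane. If $w^{(n)}\in\mathcal B$ and $\sqrt n\ge m$, this vector lies in the closed set $\mathcal T_m$. Hence

$$
\limsup_{n\to\infty}\mathsf P(w^{(n)}\in\mathcal B)\le\nu(\mathcal T_m)\ \downarrow\ \nu(\mathcal T)=0\qquad(m\to\infty).
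$$

This proves (ii). ∎
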